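# A Tight $T^{3/4}$ Barrier for Black-Box Training with Convex Losses in Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to exploit patterns in a non-stationary bandit problem is to train a recurrent network to predict rewards and then explore around its predictions. We determine the worst-case regret of this strategy when training is an exact black box and one of at most $e^B$ networks predicts the mean rewards correctly. For a fixed number of arms, polynomially many training calls, and $T^{\Omega(1)}\le B\le T$, the optimal regret under convex training losses is $B^{1/4}T^{3/4}$, up to a logarithmic factor. The lower bound allows any exploration rule and any synthetic training data, and it lets the environment choose how training breaks ties. We then show that convexity causes this barrier. With non-convex losses on imagined future steps, an agent with $K$ arms achieves regret $O(K^{3/2}B\sqrt T\log T)$. Both upper bounds apply to networks that read the whole history of contexts, provided that contexts are unaffected by actions and can be simulated.

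## 1 Introduction

When the rewards of a bandit problem follow a pattern over time, an agent should anticipate changes instead of reacting to them. Ramesh et al. (2020) proposed recurrent neural-linear posterior sampling for this purpose, building on Riquelme et al. (2018). Their agent fits a recurrent network to its history by least squares and explores through a posterior over the last layer. Their analysis leaves one question open: how well can a network that fits the past be made to predict the future?

For stationary problems the answer is known. Suppose that a class of at most $e^B$ networks contains the true mean reward function. If contexts are independent and identically distributed, least-squares training suffices for regret $\widetilde O(\sqrt{KBT})$ (Simchi-Levi and Xu, 2022; see also Qin and Zhang, 2026). A recurrent network can keep track of time, so its inputs are not identically distributed even when there are no contexts. The same regret remains achievable by enumerating the class (Auer et al., 2002), but this takes exponential time. The guarantee of Xu et al. (2022) for last-layer exploration concerns very wide feedforward networks and does not settle the question.

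We study all agents that access their networks through training, and obtain three results.

1. **Convex losses impose a barrier** (Theorem 1). Let $T^{\Omega(1)}\le B\le T$. An agent that makes polynomially many training calls, with losses that are convex in the network outputs, has regret $\widetilde\Omega(B^{1/4}T^{3/4})$ on some class. Two arms and no contexts suffice.
2. **Least squares attains the barrier** (Theorem 2). The regret $O(K^{3/4}B^{1/4}T^{3/4})$ is achievable.
3. **Non-convex losses remove it** (Theorem 3). The regret $O(K^{3/2}B\sqrt T\log T)$ is achievable with $O(K^2\log^2(KT))$ training calls per step.

The upper bounds need contexts that are unaffected by actions and can be simulated. They need no stationarity, mixing, smoothness, or bound on the eluder dimension. The lower bound concerns a worst-case class accessed as a black box, and makes no claim about a particular architecture.

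The closest earlier work concerns optimization oracles. Hazan and Koren (2016) showed that such oracles do not make online learning efficient when future inputs are unknown, and Foster et al. (2024) proved related limits for offline estimators. Our lower bound holds although the agent knows every future input, which is called the transductive setting. Block et al. (2024) proved a lower bound for empirical risk minimization itself on smoothed data, and Attias et al. (2025) studied oracle calls in transductive classification.

On the positive side, Rakhlin and Sridharan (2016) obtained oracle-efficient regret of order $T^{3/4}$. Syrgkanis et al. (2016) improved this to $O((KT)^{2/3}B^{1/3})$, including in the transductive setting, and Banihashem et al. (2023) improved the dependence on $K$. Those results allow adversarial rewards. To our knowledge, Theorem 3 is the first oracle-efficient $\sqrt T$ bound for general realizable classes in the transductive setting.

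Theorems 1 and 3 are the main contributions. Theorem 2 combines random playout (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012) with inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), much as Block et al. (2022) did for smoothed contexts. We include it to show that Theorem 1 is tight.

Section 2 defines the setting and two agents. Section 3 proves the theorems, using lemmas from the appendix. Section 4 discusses limitations and open questions.

## 2 Methodology

### 2.1 Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume $K,T\ge2$. At step $t\in[T]$, the agent observes a context $X_t$, chooses an arm $A_t\in[K]$, and receives a reward $R_t\in[0,1]$.

A *network* $f$ maps each context prefix $x_{1:t}$ to a vector in $[0,1]^K$. We write $f_t$ for this vector when the contexts are clear. A finite class $\mathcal F$ contains a network $f^*$ such that, given the past, $X_t$, and $A_t$, the reward has mean $\mu_t(A_t)$, where $\mu_t=f_t^*$. The agent knows $K$, $T$, and a number $B\ge\max\{\log|\mathcal F|,\log(KT)\}$. Its regret is

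$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(A_t)\Big).$$

The agent accesses $\mathcal F$ only through *training calls*. A call specifies contexts $x_{1:T}$ and losses $\ell_1,\dots,\ell_T:[0,1]^K\to\mathbb R$. It returns a minimizer of

$$\sum_{t=1}^T\ell_t\big(f(x_{1:t})\big)$$

over $f\in\mathcal F$, which the agent may then evaluate on any input. Ties are broken by a fixed order that is part of the problem instance.

A call is *convex* if every $\ell_t$ is convex. The class itself need not be convex. Convex calls cover squared, absolute, hinge, and logistic losses, with arbitrary nonnegative weights and with real or invented targets.

Contexts are *simulable* if two conditions hold. Given $X_{1:t}$, the future contexts are independent of everything else up to step $t$. Also, the agent can sample from their conditional distribution. This includes problems without contexts and problems whose contexts are known in advance.

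### 2.2 Labels and action selection

Both of our agents use a rounded form of inverse gap weighting. Fix a resolution $\epsilon\in\{1,\frac12,\frac14,\dots\}$.

The *label* of $v\in[0,1]^K$ is the pair $\kappa(v)=(\hat a,\tau)$. Here $\hat a$ is the first maximizer of $v$. For $a\ne\hat a$, the number $\tau(a)$ is the smallest element of $\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$ that is at least $v(\hat a)-v(a)$.

Each pair $(\hat a,\tau)$ defines a distribution over arms:

$$p(a)=\frac{\epsilon}{K\tau(a)}\quad(a\ne\hat a),\qquad p(\hat a)=1-\sum_{a\neq\hat a}p(a).$$

We write $\|v\|_p^2=\sum_ap(a)v(a)^2$. Let $U(a)=[0,\epsilon]$ if $\tau(a)=\epsilon$, and $U(a)=[\tau(a)/2,\tau(a)]$ otherwise. The *error* of the pair with respect to a vector $v$ is

$$e(v)=\max_{a\ne\hat a}\ \frac{p(a)}2\,\mathrm{dist}\big(v(\hat a)-v(a),U(a)\big)^2 .$$

We write $p_t$ and $e_t$ for the distribution and error function used at step $t$.

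### 2.3 Least-squares training on imagined futures

The first agent forms a forecast $\hat\mu_t\in[0,1]^K$ and draws $A_t$ from the distribution defined by $\kappa(\hat\mu_t)$.

Let $r_s=R_s-\hat\mu_s(A_s)$. For $z\in\mathbb R^K$, define

$$\varphi_t(z)=\mathbb E\max_{f\in\mathcal F}\Big[\sum_{s<t}r_sf_s(A_s)+z\cdot f_t+\sum_{s>t}\sigma_s\cdot f_s\Big].$$

The expectation is over simulated future contexts and independent uniform vectors $\sigma_s\in\{-1,1\}^K$. With $\mathbf 1_a$ denoting a coordinate vector, put

$$\bar\mu_t(a)=\tfrac12\big(\varphi_t(\mathbf 1_a)-\varphi_t(-\mathbf 1_a)\big).$$

For each fixed future, the corresponding half-difference lies in $[0,1]$.

A linear function $\sum_sw_s\cdot f_s$ can be maximized to within $1/T$ by minimizing $\sum_s\|f_s-KT^2w_s\|^2$. The agent uses this to estimate $\bar\mu_t$ from $T$ independent futures, and clips the result to $[0,1]^K$. This takes $2KT$ least-squares calls and gives

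$$\mathbb E\|\hat\mu_t-\bar\mu_t\|_\infty\le2\sqrt{K/T}.\tag{1}$$

### 2.4 Non-convex training on imagined futures

The second agent gives random bonuses to the *labels* that a network produces at a sparse set of future steps. Random hints of this kind are related to those of Haghtalab et al. (2022). The agent has several tiers that may pass a decision to one another, as in Auer (2002). Sparse tiers make few errors but pass often. Dense tiers make more errors but are rarely needed.

Let $\alpha=56B$, $\beta=32K\alpha$, and $\lambda=1/(10\beta)$. Let $\epsilon_0$ be the smallest integer power of two that is at least $K^{3/2}B/\sqrt T$. If $\epsilon_0>1$, the agent acts arbitrarily. Otherwise, tier $i=0,\dots,i^*$ has resolution and rate

$$\epsilon_i=2^i\epsilon_0,\qquad \pi_i=4^iB/T,$$

where $\epsilon_{i^*}=1$. Note that $\pi_i\le1$.

Each tier keeps a penalty $P(f)$, initially zero, and an open batch of steps, initially empty.

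An *imagined future* for tier $i$ at step $t$ is generated as follows. The remaining contexts are simulated, and each step $s>t$ is marked independently with probability $\pi_i$. Each marked step receives an independent random function $Z_s$ from labels to $\{-2,2\}$, whose values are uniform and pairwise independent. The score of a network is

$$S(f)=\sum_{s\text{ marked}}Z_s(\kappa(f_s))-P(f).$$

The future *votes* for a label $\kappa$ if every network with $\kappa(f_t)\ne\kappa$ has $S(f)<\max S-2$. Two training calls determine whether there is a vote. The first maximizes $S$. The second does so after subtracting $3$ from every network that has the same label at step $t$ as the first answer.

At step $t$, the tiers are consulted in increasing order until one acts. If all pass, the agent chooses any arm. A consulted tier does the following.

1. It draws $n=O(K^2\log(KT))$ imagined futures. If at least half of them do not vote, it passes.
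2. Otherwise it acts. It lets $\hat a$ be the most frequent best arm among the votes. For each $a\ne\hat a$, it lets $\tau(a)$ be the lower median of that entry among the votes with best arm $\hat a$. It draws $A_t$ from the distribution defined by $(\hat a,\tau)$.
3. It adds $t$ to its open batch $\mathcal E$ and finds a minimizer $\hat f$ of $\sum_{s\in\mathcal E}(f_s(A_s)-R_s)^2$.
4. If $\sum_{s\in\mathcal E}e_s(\hat f_s)\ge4\beta$, it adds $2\lambda\sum_{s\in\mathcal E}(f_s(A_s)-R_s)^2$ to $P(f)$, closes the batch, and opens an empty one.

## 3 Theoretical analysis

### 3.1 Preliminaries

This section constructs the random class used in the lower bound. The true reward sequence is random, and the class contains decoys that imitate each part of it that the agent has not reached.

**Parameters.** Fix $\eta\in(0,1)$ and a number $Q\ge1$ of training calls. Suppose that $T^\eta\log(QT)\le B\le T$ and that $T$ is sufficiently large in terms of $\eta$. Set

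$$J=\lceil1/\eta\rceil+1,\qquad L=\lceil\log(QT^4)\rceil,\qquad k=64J^2L,$$

$$\rho=\tfrac14e^{-2Jk},\qquad N=\lceil(T^3+L)/\rho\rceil .$$

There is an integer $C$, depending only on $\eta$, such that

$$\log(2T)+(J+1)\log N\le CL.\tag{2}$$

Let $C'=8(C+1)$ and $M=\lfloor B/(CL)\rfloor$. Let $b$ be the largest integer for which

$$m=4(C'b)^{J-1}\quad\text{and}\quad T'=Mb^{J-1}m\quad\text{satisfy}\quad T'\le T.$$

For large $T$ we have $2\le b\le T^{\eta/2}\le M$ and $T'\ge4^{-J}T$.

Put $\gamma=(C'b)^{-1/2}\le\frac12$ and $\delta_j=\gamma^{j-1}/4$ for $j\in[J]$. Since $b^{2(J-1)}\le T/M$, there is $c_1>0$, depending only on $\eta$, such that

$$4m\delta_J^2=1,\qquad\delta_J\ge c_1(M/T)^{1/4}.\tag{3}$$

**The true sequence.** We identify a real sequence $h$ of length $T'$ with the two-armed network whose means at step $t$ are $(\frac12+h_t,\frac12)$. After step $T'$, both means are $\frac12$. Rewards are independent Bernoulli variables.

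Let $\Sigma_j=\{\pm\delta_j,\dots,\pm\delta_J\}$. The true sequence $g$ has independent entries that are uniform on $\Sigma_1$. Let $[g]_j$ be $g$ with all entries of magnitude below $\delta_j$ replaced by zero, and let $[g]_0=0$.

**Blocks and decoys.** Divide $[T']$ into $M$ equal intervals, called blocks of depth $1$. Divide each block of depth $j<J$ into $b$ equal blocks of depth $j+1$. Blocks of depth $J$ are *leaves* and have length $m$. The blocks of depth $1$ count as siblings.

For a block $I$ of depth $j$, let $\nu_I$ be the law of the restriction $g_I$ given $[g]_{j-1}$. Under $\nu_I$, the entries where $[g]_{j-1}$ vanishes are independent and uniform on $\Sigma_j$, and the others are fixed. Given $g$, draw a list $\mathcal C_I$ of $N$ independent *decoys* from $\nu_I$, independently for every block.

**The class.** The *frontier* of a leaf $\Lambda$ consists of $\Lambda$, its later siblings, and the later siblings of all its ancestors. These blocks partition the steps from the start of $\Lambda$ to $T'$.

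Let $\mathcal F_\Lambda$ contain every sequence that equals $g$ before $\Lambda$ and equals some decoy on each frontier block. Define

$$\mathcal F=\{g\}\cup\bigcup_\Lambda\mathcal F_\Lambda .$$

A frontier has at most $M+bJ\le(J+1)M$ blocks, so (2) gives $\log|\mathcal F|\le CML\le B$.

For tie-breaking, sequences are ordered by the first leaf $\Lambda$ whose $\mathcal F_\Lambda$ contains them, and then lexicographically. If $g$ belongs to no $\mathcal F_\Lambda$, it comes last.

Finally, the *hidden set* $\mathcal H_I$ of a block $I$ contains $g_I$ and the restrictions to $I$ of all members of $\mathcal F_\Lambda$, over all leaves $\Lambda\subsetneq I$.

### 3.2 Regret of convex training

**Theorem 1 (Lower bound for convex training).** *For every $\eta\in(0,1)$ there are $c>0$ and $T_0$ with the following property. Let $T\ge T_0$, $Q\ge1$, and $T^\eta\log(QT)\le B\le T$. For every randomized agent that makes at most $Q$ training calls, all convex, there is an instance with two arms, no contexts, and $\log|\mathcal F|\le B$ on which*

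$$\mathrm{Reg}\ge c\left(\frac{B}{\log(QT)}\right)^{1/4}T^{3/4}.$$

*This holds even if the agent observes the rewards of both arms and has unlimited computation outside its training calls.*

*Proof outline.* A hidden set can be far larger than a list of decoys. However, its members differ from one another only at a smaller amplitude, and a convex loss cannot magnify these differences. By Lemmas 1 and 2, some decoy is therefore almost always at least as good as every hidden sequence. Training then reveals nothing about the smallest entries of $g$ in the current leaf, and the agent must guess their signs.

*Proof.* Use the random instance of Section 3.1. Define a *restricted run* in which every call made during a leaf $\Lambda$ is answered by the first minimizer in

$$\mathcal F_{\le\Lambda}=\bigcup_{\Lambda'\le\Lambda}\mathcal F_{\Lambda'}.$$

Couple it with the real run by using the same table of rewards and the same internal randomness. By the tie-breaking order, the runs agree as long as each call has the same minimum over $\mathcal F_{\le\Lambda}$ as over $\mathcal F$.

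Fix a leaf $\Lambda$. Let $\mathcal I_\Lambda$ consist of:

- the entries of $g$ before $\Lambda$;
- the entries of $[g]_{j-1}$ on each frontier block of depth $j$;
- the decoys of all blocks that are not strictly inside a frontier block.

This information determines $\mathcal F_{\le\Lambda}$. The laws of the listed decoys depend only on the listed entries of $g$. Hence, given $\mathcal I_\Lambda$, the hidden set of a frontier block of depth $j$ has the same law as it has given $[g]_{j-1}$.

Consider $f\in\mathcal F\setminus\mathcal F_{\le\Lambda}$. It equals $g$ before $\Lambda$. We claim that $f_I\in\mathcal C_I\cup\mathcal H_I$ for every frontier block $I$ of $\Lambda$. This is clear if $f=g$. Otherwise $f\in\mathcal F_{\Lambda'}$ for a later leaf $\Lambda'$, and there are three cases.

- If $I$ precedes $\Lambda'$, then $f_I=g_I$.
- If $I$ strictly contains $\Lambda'$, then $f_I\in\mathcal H_I$.
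- Otherwise $I$ is also in the frontier of $\Lambda'$, so $f_I\in\mathcal C_I$.

Write $\ell_I(h)=\sum_{t\in I}\ell_t(h_t)$, regarding each loss as a convex function of $h_t$. Decoys on different frontier blocks can be combined freely within $\mathcal F_\Lambda$. The two minima therefore agree whenever

$$\min_{\mathcal C_I}\ell_I\le\min_{\mathcal H_I}\ell_I\quad\text{for every frontier block }I.\tag{4}$$

Let $E_\Lambda$ be the event that a call made during $\Lambda$ in the restricted run violates (4).

Let $\mathbb P_0$ be the probability law obtained by generating the rewards in $\Lambda$ from $[g]_{J-1}$ instead of $g$. Under $\mathbb P_0$, the calls made during $\Lambda$ are conditionally independent of the hidden sets of the frontier, given $\mathcal I_\Lambda$. There are at most $T$ blocks, so Lemmas 1 and 2 give

$$\mathbb P_0(E_\Lambda)\le Te^{-L}+2QTe^{-L}\le3T^{-3}.$$

By (3), the likelihood ratio of the true law to $\mathbb P_0$ has second moment at most $(1+4\delta_J^2)^m\le e$. The Cauchy–Schwarz inequality gives $\mathbb P(E_\Lambda)\le3T^{-3/2}$. Summing over leaves, the two runs agree through step $T'$ with probability at least $1-3/\sqrt T$.

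Now take $t\in\Lambda$ and condition on $|g_t|=\delta_J$, an event of probability $1/J$. The sign of $g_t$ is uniform and independent of $\mathcal I_\Lambda$ and of the earlier rewards of both arms. The restricted run therefore chooses the worse arm with probability $\frac12$. Each such choice costs $\delta_J$. Averaged over the random instance, the real regret is at least

$$\delta_JT'\left(\frac1{2J}-\frac3{\sqrt T}\right)\ge\frac{\delta_JT'}{4J}.$$

Some instance attains this average. The bound follows from (3), $T'\ge4^{-J}T$, and the definition of $M$. ∎

The theorem covers neural-linear posterior sampling with exact black-box training. Give each network in the hard class its own output as its only last-layer feature, and give all networks the same regularization cost. The features then carry no additional information, whatever posterior is used.

**Theorem 2 (Regret of least-squares training).** *Suppose that contexts are simulable. For a suitable resolution, the agent of Section 2.3 makes $2KT^2$ least-squares calls and has regret $O(K^{3/4}B^{1/4}T^{3/4})$.*

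*Proof outline.* The random signs on future steps pay for the residuals that later replace them. This bounds the squared forecast error, which Lemma 3 converts into regret.

*Proof.* The function $\varphi_t$ is convex. For $|r|\le1$ and any arm $a$,

$$\varphi_t(r\mathbf 1_a)-r\bar\mu_t(a)\le\tfrac12\big(\varphi_t(\mathbf 1_a)+\varphi_t(-\mathbf 1_a)\big)\le\mathbb E_{\sigma_t}\varphi_t(\sigma_t),$$

where the second step is Jensen's inequality.

Let $\Phi_t=\varphi_t(r_t\mathbf 1_{A_t})$ and $\Phi_0=\mathbb E\max_f\sum_s\sigma_s\cdot f_s$. Averaging the right side above over $X_t$ gives $\Phi_{t-1}$. Hence

$$\mathbb E\Big[\Phi_T-\sum_tr_t\bar\mu_t(A_t)\Big]\le\Phi_0\le\sqrt{2KBT},$$

by the maximal inequality stated in the appendix.

We have $\Phi_T\ge\sum_tr_t\mu_t(A_t)$, and $r_t$ has conditional mean $(\mu_t-\hat\mu_t)(A_t)$. Together with (1), this yields

$$\mathbb E\sum_t\|\mu_t-\hat\mu_t\|_{p_t}^2\le4\sqrt{KBT}.$$

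Since $e_t(\hat\mu_t)=0$, Lemma 3 gives $\mathrm{Reg}\le2\epsilon T+8K\sqrt{KBT}/\epsilon$. Choose $\epsilon$ within a factor of two of $(K^3B/T)^{1/4}$. If this number exceeds one, the claim is trivial. ∎

### 3.3 Regret of non-convex training

**Theorem 3 (Square-root regret).** *Suppose that contexts are simulable. The agent of Section 2.4 makes $O(K^2\log^2(KT))$ training calls per step, with possibly non-convex losses, and has regret*

$$O\big(K^{3/2}B\sqrt T\log T\big).$$

*Proof outline.* By Lemma 5, the bound on a tier's total error doubles from one tier to the next, while the bound on the number of steps that reach it halves. Regret depends on the product of these quantities, so all tiers contribute equally.

*Proof.* The claim is trivial if $\epsilon_0>1$. Otherwise there are $O(\log T)$ tiers, and each makes at most $2n+1$ calls per step.

Let $t_0$ be the first step at which an estimate in Lemma 4 fails, or $T+1$ if none does. Steps from $t_0$ onward contribute $O(1)$ to the regret.

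Before $t_0$, Lemma 5 shows that tier $i$ passes $O(2^{-i}T)$ times in expectation. A tier acts only after the preceding tier passes, so tier $i$ also acts $O(2^{-i}T)$ times in expectation. The same lemma bounds the expected sum of $e_t(\mu_t)$ over these steps by $O(2^iK^2B^2)$. By Lemma 3, the tier contributes

$$O\left(\epsilon_i2^{-i}T+\frac{2^iK^3B^2}{\epsilon_i}\right)=O\left(\epsilon_0T+\frac{K^3B^2}{\epsilon_0}\right)=O\big(K^{3/2}B\sqrt T\big).$$

The steps at which all tiers pass contribute $O(2^{-i^*}T)=O(\epsilon_0T)$. Summing over tiers completes the proof. ∎

## 4 Conclusion

With independent and identically distributed contexts, least-squares training supports optimal regret. Once networks can keep track of time, every black-box agent that makes polynomially many calls with convex losses faces a $T^{3/4}$ barrier. No change to the exploration rule avoids it. A change to the training loss does, provided that future contexts can be simulated.

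The results have three main limitations. They count exact training calls and say nothing about the cost of solving them. The lower bound does not exclude better agents for a specific architecture, or agents that inspect weights and gradients. The upper bounds exclude environments in which actions affect later mean rewards, such as the circular Markov chain of Ramesh et al. (2020).

Theorem 3 also falls short of the statistical rate $\sqrt{KBT}$ by a factor of $K\sqrt B\log T$. Closing this gap, weakening the need for a simulator, and finding a differentiable substitute for the label bonus are natural next steps.

## References

Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Attias, I., Hanneke, S., and Ramaswami, A. (2025). Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv preprint.

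Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

Banihashem, K., Hajiaghayi, M., Shin, S., and Springer, M. (2023). An improved relaxation for oracle-efficient adversarial contextual bandits. *NeurIPS*.

Block, A., Dagan, Y., Golowich, N., and Rakhlin, A. (2022). Smoothed online learning is as easy as statistical learning. *COLT*.

Block, A., Rakhlin, A., and Shetty, A. (2024). On the performance of empirical risk minimization with smoothed data. *COLT*.

Cesa-Bianchi, N. and Shamir, O. (2011). Efficient online learning via randomized rounding. *NeurIPS*.

Foster, D., Han, Y., Qian, J., and Rakhlin, A. (2024). Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.

Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

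Haghtalab, N., Han, Y., Shetty, A., and Yang, K. (2022). Oracle-efficient online learning for smoothed adversaries. *NeurIPS*.

Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.

Montgomery-Smith, S. (1990). The distribution of Rademacher sums. *Proceedings of the AMS*.

Qin, H. and Zhang, C. (2026). Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.

Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and randomize: From value to algorithms. *NeurIPS*.

Rakhlin, A. and Sridharan, K. (2016). BISTRO: An efficient relaxation-based method for contextual bandits. *ICML*.

Ramesh, A., Rauber, P., Conserva, M., and Schmidhuber, J. (2020). Recurrent neural-linear posterior sampling for non-stationary contextual bandits. arXiv:2007.04750.

Riquelme, C., Tucker, G., and Snoek, J. (2018). Deep Bayesian bandits showdown. *ICLR*.

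Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.

Syrgkanis, V., Luo, H., Krishnamurthy, A., and Schapire, R. (2016). Improved regret bounds for oracle-based adversarial contextual bandits. *NeurIPS*.

Xu, P., Wen, Z., Zhao, H., and Gu, Q. (2022). Neural contextual bandits with deep representation and shallow exploration. *ICLR*.

## Appendix

## A Supporting lemmas

We use three standard facts.

**Hoeffding's inequality.** If independent variables have ranges of lengths $u_t$, their sum falls below its mean by more than $x$ with probability at most $\exp(-2x^2/\sum_tu_t^2)$. The same bound holds for upward deviations.

**Maximal inequality.** Consider at most $e^B$ random variables, each a sum of $d$ independent centered terms of magnitude at most $u$. Their expected maximum is at most $u\sqrt{2dB}$.

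**Counting halfspaces.** Halfspaces in $\mathbb R^d$ cut at most $(n+1)^{d+1}$ different subsets from a set of $n$ points.

### A.1 Lemma 1

**Lemma 1 (Decoys meet every large sublevel set).** *Fix a block $I$. With probability at least $1-e^{-L}$, the list $\mathcal C_I$ meets every set of the form $\{h:\sum_{t\in I}\ell_t(h_t)\le\theta\}$ that has $\nu_I$-measure at least $\rho$.*

*Proof.* Condition on $g$ and encode each entry by its indicator vector in $\mathbb R^{2J}$. The sets in question are then halfspaces in dimension at most $2JT$, restricted to at most $(2J)^T$ points. For large $T$, there are at most $e^{T^3}$ of them. The decoys miss a fixed set of measure at least $\rho$ with probability at most $e^{-\rho N}\le e^{-T^3-L}$. A union bound finishes the proof. ∎

### A.2 Lemma 2

The separate treatment of large and small terms below is in the spirit of Montgomery-Smith (1990).

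**Lemma 2 (Convex losses do not expose hidden sequences).** *Fix a block $I$ of depth $j$, the value of $[g]_{j-1}$ on $I$, and convex functions $\ell_t$. There is a threshold $\theta$, depending only on these, such that*

$$\nu_I(\ell_I\le\theta)\ge\rho\qquad\text{and}\qquad\mathbb P\Big(\min_{\mathcal H_I}\ell_I<\theta\Big)\le2e^{-L}.$$

*Proof.* Entries fixed by $[g]_{j-1}$ contribute a common constant, so we ignore them. Subtract constants so that each $\ell_t$ has minimum zero on $\Sigma_j$, and let $w_t$ be its maximum on $\Sigma_j$.

If at most $k$ of the $w_t$ are positive, take $\theta=0$. Then $\nu_I(\ell_I=0)\ge(2J)^{-k}\ge\rho$, and no hidden sequence has negative loss.

Otherwise, multiply all losses by a positive constant so that the numbers $u_t=\min\{w_t,1\}$ satisfy $\sum_tu_t^2=k$. Put $\tilde\ell_t=\ell_t/\max\{w_t,1\}$. This function is convex. On $\Sigma_j$, it has minimum $0$ and maximum $u_t$, and it is at most $\ell_t$. Let $\bar\ell$ be the mean of $\tilde\ell_I$ under $\nu_I$, and set

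$$\theta=\bar\ell-\frac k{4J}=\bar\ell-2\sqrt{kL}.$$

*The sublevel set is large.* Define a product law $\nu'$ as follows. With probability $u_t$, entry $t$ equals a fixed minimizer of $\ell_t$ on $\Sigma_j$. Otherwise it is uniform on $\Sigma_j$. Under $\nu'$ we have $\ell_I=\tilde\ell_I$, because every entry with $w_t\ge1$ has zero loss.

The mean of $\tilde\ell_t$ under $\nu_I$ is at least $u_t/(2J)$, and passing to $\nu'$ multiplies it by $1-u_t$. Thus, under $\nu'$, the variable $\tilde\ell_I$ has mean at most $\bar\ell-k/(2J)$ and variance at most $k/4$. Chebyshev's inequality gives

$$\nu'(\ell_I\le\theta)\ge1-4J^2/k\ge\tfrac12 .$$

The density of $\nu'$ with respect to $\nu_I$ has second moment

$$\prod_t\big(1+u_t^2(|\Sigma_j|-1)\big)\le e^{2Jk}.$$

By the Cauchy–Schwarz inequality, $\nu_I(\ell_I\le\theta)\ge\frac14e^{-2Jk}=\rho$.

*Hidden sequences stay above the threshold.* The variable $Y=\mathbb E[\tilde\ell_I(g_I)\mid[g]_j]$ has mean $\bar\ell$ and is a sum of independent terms in $[0,u_t]$. By Hoeffding's inequality,

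$$\mathbb P\big(Y<\bar\ell-\sqrt{kL}\big)\le e^{-2L}.$$

If $j=J$, then $\mathcal H_I=\{g_I\}$ and $Y=\tilde\ell_I(g_I)$, so we are done.

Suppose that $j<J$. By convexity, the slope of $\tilde\ell_t$ between any two points of $\Sigma_{j+1}$ lies between its slopes on $[-\delta_j,-\delta_{j+1}]$ and $[\delta_{j+1},\delta_j]$. Its magnitude is therefore at most $u_t/(\delta_j-\delta_{j+1})$. Consequently, the range of $\tilde\ell_t$ on $\Sigma_{j+1}$ has length at most

$$\frac{2\delta_{j+1}u_t}{\delta_j-\delta_{j+1}}\le4\gamma u_t .$$

This is the only place where the lower bound uses convexity.

Apart from $g_I$, a member $h$ of $\mathcal H_I$ is specified by a leaf and at most $bJ$ decoy indices. By (2), there are at most $1+TN^{bJ}\le e^{CbL}$ specifications in total.

Fix one specification. The sequence $h$ arises from $g_I$ by independently resampling disjoint blocks, each of some depth $j'>j$, conditionally on $[g]_{j'-1}$. This preserves the conditional law given $[g]_j$. Hence, given $[g]_j$, the entries of $h$ are independent, each is fixed or uniform on $\Sigma_{j+1}$, and $\tilde\ell_I(h)$ has mean $Y$. Hoeffding's inequality gives

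$$\mathbb P\big(\tilde\ell_I(h)<Y-\sqrt{kL}\big)\le e^{-L/(8\gamma^2)}=e^{-(C+1)bL}.$$

A union bound shows that, with probability at least $1-2e^{-L}$, every $h\in\mathcal H_I$ satisfies $\ell_I(h)\ge\tilde\ell_I(h)\ge\theta$. ∎

### A.3 Lemma 3

A *test set* consists of all labels with a given best arm whose entry for a given other arm is at least a given value. The same term applies with "at most" in place of "at least".

**Lemma 3 (Properties of the error function).** *For every pair $(\hat a,\tau)$ and all $v,v'\in[0,1]^K$:*

1. *$e(v)\le1$ and $|\sqrt{e(v)}-\sqrt{e(v')}|\le\|v-v'\|_p$.*
2. *$\max_av(a)-\sum_ap(a)v(a)\le2\epsilon+2Ke(v)/\epsilon$.*
3. *There is a test set $G$, with best arm $\hat a$ and threshold $\tau(a)$ at some arm $a$, such that every $v''$ with $\kappa(v'')\in G$ has $\|v''-v\|_p^2\ge e(v)$.*

*Proof.* Write $d_a(v)=v(\hat a)-v(a)$. For $a\ne\hat a$ we have $p(a)\le1/K\le p(\hat a)$, so

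$$\frac{p(a)}2\big(d_a(v)-d_a(v')\big)^2\le\|v-v'\|_p^2.\tag{5}$$

Distance to an interval is $1$-Lipschitz, and the distances in $e(v)$ are at most $2$. This proves the first claim.

For the second claim, the inequality of arithmetic and geometric means gives

$$\mathrm{dist}(d_a(v),U(a))\le\sqrt{2K\tau(a)e(v)/\epsilon}\le\tau(a)/2+Ke(v)/\epsilon .$$

Therefore

$$-\frac\epsilon2-\frac{Ke(v)}\epsilon\le d_a(v)\le\frac32\tau(a)+\frac{Ke(v)}\epsilon .$$

The left side of the second claim equals $\max_a(-d_a(v))+\sum_{a\ne\hat a}p(a)d_a(v)$. Substituting these bounds and using $p(a)\tau(a)=\epsilon/K$ proves it.

For the third claim, let $a$ attain the maximum in $e(v)$. If $d_a(v)$ lies below $U(a)$, take the labels with best arm $\hat a$ and entry at least $\tau(a)$. Any vector $v''$ with such a label has $d_a(v'')\ge\min U(a)$. Otherwise take those with entry at most $\tau(a)$, for which $d_a(v'')\le\max U(a)$. In both cases $|d_a(v'')-d_a(v)|\ge\mathrm{dist}(d_a(v),U(a))$, and (5) applies. ∎

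### A.4 Lemma 4

**Lemma 4 (Accuracy of the estimates).** *For a suitable $n=O(K^2\log(KT))$, the following statements hold with probability at least $1-2/T^2$.*

1. *Whenever a tier is consulted, the frequency of futures that do not vote is within $1/(8K)$ of its conditional probability. The same holds for the frequency of votes in each test set.*
2. *For every tier, time interval, and $f\in\mathcal F$, the set $\mathcal E$ of steps in that interval at which the tier acts satisfies*

$$\sum_{s\in\mathcal E}\Big[(f_s(A_s)-R_s)^2-(\mu_s(A_s)-R_s)^2\Big]\ge\frac12\sum_{s\in\mathcal E}\|f_s-\mu_s\|_{p_s}^2-\alpha.\tag{6}$$

*Proof.* Each tier has $O(K^2\log T)$ test sets. The first statement follows from Hoeffding's inequality and a union bound, with failure probability at most $T^{-2}$.

For the second, let $Y_s$ be the summand on the left of (6), or zero if the tier does not act. Condition on everything before $A_s$ is drawn. If the tier acts, $Y_s$ has mean $y_s=\|f_s-\mu_s\|_{p_s}^2$, second moment at most $4y_s$, and magnitude at most one. Otherwise put $y_s=0$. In both cases,

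$$\mathbb E\,e^{-Y_s/8}\le1-y_s/8+4y_s/64\le e^{-y_s/16}.$$

By iterated conditioning and Markov's inequality, (6) fails for a fixed tier, interval, and network with probability at most $e^{-\alpha/8}=e^{-7B}$. There are at most $T^3e^B$ choices, and $B\ge\log T$. ∎

### A.5 Lemma 5

**Lemma 5 (Passes and errors of one tier).** *Let $t_0$ be the first step at which Lemma 4 fails, or $T+1$ if it never does. For a tier with rate $\pi$,*

$$\mathbb E\,\#\{t<t_0:\text{the tier passes}\}=O\big(\sqrt{BT/\pi}\big),$$

$$\mathbb E\sum_{t<t_0:\text{ the tier acts}}e_t(\mu_t)=O\big(K^2B\sqrt{\pi BT}\big).$$

*Proof.* Write $\varepsilon_t=e_t(\mu_t)$ if the tier acts at step $t$, and $\varepsilon_t=0$ otherwise.

*Batches.* Before $t_0$, inequality (6) shows that the least-squares fit on the open batch satisfies

$$\sum_{s\in\mathcal E}\|\hat f_s-\mu_s\|_{p_s}^2\le2\alpha\le\beta .$$

By Lemma 3 and the triangle inequality, the square roots of $\sum_{\mathcal E}e_s(\hat f_s)$ and $\sum_{\mathcal E}\varepsilon_s$ differ by at most $\sqrt\beta$. A batch that closes therefore has $\sum_{\mathcal E}\varepsilon_s\ge\beta$. A batch that stays open has $\sum_{\mathcal E}\varepsilon_s\le9\beta$. Since $\varepsilon_s\le1$, this sum never exceeds $10\beta=1/\lambda$.

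*The potential.* When the tier acts at step $s$, let $G_s$ be the test set supplied by Lemma 3 for $v=\mu_s$. For the analysis only, define a penalty for the open batch:

$$V(f)=\lambda\sum_{s\in\mathcal E}\varepsilon_s\,\mathbb 1\{\kappa(f_s)\in G_s\}.$$

It satisfies

$$0\le V(f)\le\min\Big\{1,\ \lambda\sum_{s\in\mathcal E}\|f_s-\mu_s\|_{p_s}^2\Big\}.\tag{7}$$

In particular, $V(f^*)=0$. We may also subtract $P(f^*)$ from all penalties, because this changes no vote. From now on $P(f^*)=0$.

Let

$$\Psi_t=\mathbb E\max_f\,[S(f)-V(f)],$$

where the expectation is over a fresh imagined future after step $t$, and $P$ and $V$ take their values at the end of step $t$. Let $\Psi_t'$ be the same quantity with the values of $P$ and $V$ from the end of step $t-1$.

Both quantities are nonnegative, because the score of $f^*$ has mean zero. The maximal inequality and Jensen's inequality give

$$\Psi_0\le2\sqrt{2\pi BT}.$$

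*Futures that do not vote.* Let $q_t$ be the conditional probability that a future at step $t$ does not vote. The quantity $\Psi_{t-1}$ is obtained from $\Psi'_t$ by restoring the possible bonus at step $t$ and averaging over $X_t$.

Fix $X_t$ and a future, and let $f$ maximize $S-V$. The bonus of $f$ has mean zero, so restoring it cannot lower the expected maximum.

Suppose that the future does not vote. Then two networks with different labels at step $t$ have scores at least $\max S-2$. One of them, say $f'$, has a label different from that of $f$. By (7),

$$(S-V)(f')\ge(S-V)(f)-3.$$

With probability $\pi/4$, step $t$ is marked, $f'$ receives $2$, and $f$ receives $-2$. In that event $f'$ exceeds $f$ by at least one. Thus, on the event $t\le t_0$,

$$\mathbb E\big[\Psi_t'+\pi q_t/4\ \big|\ \text{the first }t-1\text{ steps}\big]\le\Psi_{t-1}.\tag{8}$$

*Steps at which the tier acts.* Let $t<t_0$ be such a step. More than half of the sampled futures vote, and at least a fraction $1/K$ of the votes have best arm $\hat a$. By the choice of medians, at least half of these lie in $G_t$. By Lemma 4, a fresh future votes for a label in $G_t$ with probability at least $1/(8K)$.

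For such a future, every network with a different label satisfies

$$S-V<\max S-2\le\max(S-V)-1 .$$

Updating $V$ subtracts $\lambda\varepsilon_t\le1$ from all networks with the voted label, so it lowers the maximum by $\lambda\varepsilon_t$. For other futures it cannot raise the maximum.

If the batch now closes, $V$ is reset to zero. By (6) and (7), each $P(f)$ increases by at least $V(f)-2\lambda\alpha$. Hence

$$\Psi_t\le\Psi_t'-\frac{\lambda\varepsilon_t}{8K}+2\lambda\alpha\,\mathbb 1\{\text{a batch closes at }t\}.\tag{9}$$

This also holds when the tier does not act, since then $\Psi_t=\Psi_t'$.

*Summation.* Each closed batch satisfies

$$2\lambda\alpha=\frac{\lambda\beta}{16K}\le\frac{\lambda}{16K}\sum_{s\in\mathcal E}\varepsilon_s .$$

The event $t\le t_0$ is determined by the first $t-1$ steps. We may therefore sum (8) over $t\le\min\{t_0,T\}$ and (9) over $t<t_0$. Since the potentials are nonnegative,

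$$\mathbb E\sum_{t<t_0}\left(\frac{\pi q_t}4+\frac{\lambda\varepsilon_t}{16K}\right)\le2\sqrt{2\pi BT}.$$

By Lemma 4, $q_t\ge\frac14$ whenever the tier passes before $t_0$. Finally, $1/\lambda=O(KB)$. These two facts give the stated bounds. ∎
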